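# Exact Randomization Moments of the Covariate-Adjusted LATE Estimator for RCTs: A Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Design-based theory for randomized controlled trials (RCTs) shows that the covariate-adjusted estimator of the local average treatment effect (LATE) is asymptotically normal. With continuous covariates, this estimator also has finite randomization moments of every order, unlike its classical instrumental variables counterpart. We ask whether these moments agree with the normal limit. For populations drawn once and then held fixed, we prove that they agree below an explicit critical order and grow exponentially above it. The critical order always exceeds one, and the exact bias is $O(1/n)$. The exact variance can either match the standard formula or explode, even with a strong instrument. In symmetric designs with normal covariates independent of compliance type, it explodes when compliance is below 50 percent and matches the formula when compliance is at least 60 percent. We also determine how many simulation replications are needed to detect the explosion.

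## 1. Introduction

Design-based methods evaluate an estimator by holding the study sample fixed and averaging over treatment assignments. For RCTs with noncompliance, Schochet (2024) proves a central limit theorem (CLT) for the ratio of two regression-adjusted intention-to-treat (ITT) estimators. He then assesses this LATE estimator by its bias and "true standard error" across simulated assignments.

In this article, we ask what that bias and standard error are when *all* assignments are counted. Classical theory suggests that they do not exist, since the just-identified instrumental variables (IV) estimator has no mean under normal errors. A randomization distribution, however, is a finite list of numbers, and a continuous covariate keeps the denominators from being exactly zero. Every moment therefore exists. The CLT does not say how large these moments are.

The answer depends on one constant. Suppose that there are about $e^{nH}$ assignments and that about $e^{ns}$ of them give a first stage near zero. We give a variational formula for $s$, and prove that the estimator has a Cauchy-type tail that ends at magnitude about $e^{ns}$. Moments of order $q<H/s$ converge to those of the normal limit. Moments of order $q>H/s$ grow like $e^{n(qs-H)}$. Thus, the mean is always well behaved, whereas the variance explodes when the troublesome assignments outnumber the square root of the total on the exponential scale.

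Section 2 reviews earlier work. Section 3 gives the framework and main results. Section 4 evaluates the threshold for normal covariates, Section 5 considers simulation studies, and Section 6 concludes. Proofs are in the appendix.

## 2. Related literature

Our work is closest to the finite-population literature on LATE estimation (Li and Ding, 2017; Kang et al., 2018; Aronow et al., 2024; Ren, 2024; Schochet, 2024). Recent extensions cover general ratios of treatment effects (Kakehi, 2026) and overidentified models (Kakehi et al., 2026). This literature provides limit distributions and confidence sets. To our knowledge, it does not determine the exact moments of the ratio. Freedman (2008) and Lin (2013) study randomization bias for the adjusted ITT estimator, which has no first-stage denominator.

We also draw on classical IV theory. Mariano (1977) and Kinal (1980) establish the nonexistence of moments, Nagar (1959) computes moments of a truncated expansion, and Sargan (1982) studies Monte Carlo estimates of infinite moments. In our setting, a Nagar-type expansion describes the actual mean of the unmodified estimator.

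Finally, our proofs use ideas from random number partitioning and subset sums, where exponentially small values are found by second-moment arguments (Karmarkar et al., 1986; Borgs et al., 2001; Becchetti et al., 2022). Those results concern linear sums. Our first stage is nonlinear in both the assignment and the covariates, and it vanishes only in a large-deviation region. The resulting transition, at which extreme terms take over an average of exponentially many terms, resembles that of the random energy model (Derrida, 1981).

## 3. Design-based framework and exact moments for the non-clustered RCT

Consider $n$ individuals with assignments $T_i$, binary potential treatment receipts $D_i(1),D_i(0)$, and potential outcomes $Y_i(1),Y_i(0)$ indexed by assignment. Each has a row vector $x_i$ of $V\ge1$ baseline covariates, with $V$ fixed. Two conditions are standard (Angrist et al., 1996).

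*(C1): Identification.* SUTVA, monotonicity, and the exclusion restriction hold. Thus, the stratum $G_i=(D_i(1),D_i(0))$ is 11 (always-taker), 10 (complier), or 00 (never-taker), and $Y_i(1)=Y_i(0)$ for noncompliers.

*(C2): Complete randomization.* The assignment is uniform on $\mathcal T=\{t\in\{0,1\}^n:\sum_i t_i=np\}$. Here $p\in(0,1)$ is fixed, and $n\to\infty$ through values for which $np$ is an integer.

Three further conditions describe the finite populations that we study.

*(C3): Typical populations.* The vectors $(G_i,x_i,Y_i(0),Y_i(1))$ are drawn independently from a fixed law with finite fourth moments and are then held fixed. The stratum probabilities $p_{11},p_{10},p_{00}$ are positive.

*(C4): Continuous covariates.* There is an open convex set $\mathcal X\subseteq\mathbb R^V$ such that, in each stratum, $x$ has a bounded density that is positive and continuous on $\mathcal X$ and zero elsewhere.

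*(C5): Residual variation.* Among noncompliers, the outcome is not almost surely a function of $(G,x)$.

Outcomes may be continuous or discrete. The symbols $P_R$, $E_R$, and $\mathrm{Var}_R$ refer to the assignment alone. Convergence in probability, $O_P$, and "w.h.p." (with probability tending to one) refer to the initial draw of the population. Because the estimator is invariant to invertible affine changes of the covariates, we take $x$ to have mean zero and identity covariance.

### 3.1. Estimand and estimator

Let $\pi_{ITT}$ be the complier share among the $n$ individuals. The LATE estimand is $\tau=(\bar Y(1)-\bar Y(0))/\pi_{ITT}$. Under assignment $t$, we observe $d_i=D_i(t_i)$ and $y_i=Y_i(t_i)$. Let $M$ be the matrix that forms least squares residuals on an intercept and the covariates. By the Frisch–Waugh theorem, the estimator in equation (12) of Schochet (2024) is

$$\hat\tau(t)=\frac{\hat\tau_{ITT}}{\hat\pi_{ITT}}=\frac{N_t}{F_t},\qquad N_t=t'My,\quad F_t=t'Md. \tag{1}$$

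Tildes denote deviations from finite-population means. Let $\beta$ and $\gamma$ be the slopes from regressing $pY_i(1)+(1-p)Y_i(0)$ and $pD_i(1)+(1-p)D_i(0)$ on $\tilde x_i$. For $j\in\{0,1\}$, define

$$R_i(j)=\{\tilde Y_i(j)-\tilde x_i\beta-\tau(\tilde D_i(j)-\tilde x_i\gamma)\}/\pi_{ITT},$$

and put $R_i^\dagger=(1-p)R_i(1)+pR_i(0)$. The variance in Schochet's CLT, his equation (13), can be written as

$$\mathrm{Var}(\bar Q)=\frac{\sum_i (R_i^\dagger)^2}{n(n-1)p(1-p)}. \tag{2}$$

By (C3) and (C5), $n\mathrm{Var}(\bar Q)$ has a finite positive limit.

### 3.2. The entropy of a vanishing first stage

A *rule* is a function $\phi(G,x)\in[0,1]$ with $E\phi=p$. It describes assignments that treat a fraction $\phi(G,x)$ of the individuals with characteristics $(G,x)$. Given $(G,x)$, let $T$ be Bernoulli with mean $\phi$, and let $d=D(T)$. Define

$$\kappa=E[(T-p)d],\qquad u=E[Tx],\qquad v=E[dx],\qquad \Pi(\phi)=\kappa-u\cdot v.$$

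Thus, $\Pi$ is the population version of $F_t/n$. With $H(a)=-a\log a-(1-a)\log(1-a)$, set

$$s=\sup\{EH(\phi):\ \phi\text{ is a rule and }\Pi(\phi)\le0\}, \tag{3}$$

where $s=0$ if no rule qualifies. Finally, let

$$I=H(p)-s,\qquad q^*=H(p)/s.$$

We always have $I>0$, and hence $q^*\in(1,\infty]$. To see this, note that $\Pi$ is continuous in $L^2$ and equals $p(1-p)p_{10}>0$ at the constant rule. Pinsker's inequality, $H(p)-EH(\phi)\ge2E(\phi-p)^2$, then gives the claim.

### 3.3. Asymptotic results

Our first theorem, proved in Appendix A, describes the far tail of the randomization distribution.

**Theorem 1.** Assume (C1) to (C5). Then w.h.p. $F_t\ne0$ for every $t\in\mathcal T$, and

$$\frac1n\log\Big(1+\max_{t\in\mathcal T}|\hat\tau(t)|\Big)\xrightarrow{p}s.$$

Moreover, for each $0<\theta<s$,

$$\frac1n\log P_R\big(|\hat\tau-\tau|>e^{n\theta}\big)\xrightarrow{p}-(I+\theta).$$

Our second theorem, proved in Appendix B, gives the moment threshold.

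**Theorem 2.** Assume (C1) to (C5), and fix $q\ge1$.

(a) If $q<q^*$, then, for $Z\sim N(0,1)$,

$$E_R\left|\frac{\hat\tau-\tau}{\sqrt{\mathrm{Var}(\bar Q)}}\right|^q\xrightarrow{p}E|Z|^q.$$

(b) If $q>q^*$, then

$$\frac1n\log E_R|\hat\tau-\tau|^q\xrightarrow{p}qs-H(p)>0.$$

*Remark 1.* The threshold depends only on $p$ and the joint law of compliance types and covariates. Bounding the outcomes does not change it. We do not treat the boundary case $q=q^*$.

*Remark 2.* The instrument is strong throughout, since the complier share has a positive limit. The assignments responsible for (b) are exponentially rare, so they do not affect the CLT or asymptotic confidence interval coverage.

*Remark 3.* Condition (C4) treats covariates as exact real numbers. With discrete or rounded covariates, or with one-sided noncompliance, the first stage can be exactly zero. The moments then depend on the value assigned to an undefined ratio.

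### 3.4. Exact bias and variance

Let $S=\sum_i\tilde x_i'\tilde x_i$ and $z_i=\tilde x_i(S/n)^{-1/2}$. Further, let $\Delta_i=R_i(1)-R_i(0)$ and $D_i^\dagger=(1-p)\tilde D_i(1)+p\tilde D_i(0)-\tilde x_i\gamma$.

**Corollary 1.** Under (C1) to (C5), whatever the value of $s$,

$$E_R\hat\tau-\tau=-\frac1{n^2}\sum_i\left\{|z_i|^2\Delta_i+\frac{R_i^\dagger D_i^\dagger}{p(1-p)\pi_{ITT}}\right\}+O_P(n^{-3/2}). \tag{4}$$

If $2s<H(p)$, then $\mathrm{Var}_R(\hat\tau)/\mathrm{Var}(\bar Q)\xrightarrow{p}1$. If $2s>H(p)$, then $n^{-1}\log\mathrm{Var}_R(\hat\tau)\xrightarrow{p}2s-H(p)$.

*Remark 4.* The first term in (4) is the analogue of Freedman's adjustment bias, and the second is the analogue of Nagar's IV bias.

*Remark 5.* There is a simple repair, in the spirit of Fuller (1977). If $\hat\pi_{ITT}$ in (1) is replaced by $\max(\hat\pi_{ITT},1/n)$, then the conclusion of Theorem 2(a) holds for every $q$ (Appendix B).

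## 4. The threshold for normal covariates

For $p=1/2$, the variance threshold is $s=\frac12\log2\approx.3466$. Appendix C proves the following bounds.

**Theorem 3.** Assume (C1) to (C5) with $p=1/2$, and let $x$ be normal and independent of $G$.

(a) If $p_{10}\ge.6$, then $q^*>2$.

(b) If $p_{11}=p_{00}$ and $p_{10}<.5$, then $q^*<2$.

(c) If $p_{11}=p_{00}$ and $p_{10}=.6$, then $2<q^*<\infty$.

In case (c), some assignments produce exponentially large estimates, yet (2) is asymptotically the exact variance.

## 5. Implications for simulation analysis

### 5.1. Two simulation designs

Table 1 of Schochet (2024) uses $p=1/2$ and stratum probabilities $(p_{11},p_{10},p_{00})$ equal to $(.2,.3,.5)$ or $(.2,.5,.3)$. The three strata are consecutive intervals of a latent normal variable. The single normal covariate has correlation $.3\sqrt{.4}$ with that variable. These designs satisfy our conditions.

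**Corollary 2.** In both designs, the exact variance of the covariate-adjusted estimator grows exponentially with $n$. In the first design, it exceeds $e^{.49n}$ w.h.p.

The means behave as predicted. At $n=400$, the limiting form of (4) gives biases of about .007 and .002, which match the reported values. At $n=200$, it gives .014 and .005, compared with the reported .018 and .005.

### 5.2. Replications needed to detect the explosion

The standard errors reported for these designs show no sign of trouble. The next result explains why.

**Corollary 3.** Assume (C1) to (C5) and $2s>H(p)$. Let $\hat V_B$ be the average of $(\hat\tau-\tau)^2$ over $B$ independent assignments, where $B\to\infty$ and $n^{-1}\log B\to\omega<\infty$. In probability over the population and the draws, $\hat V_B/\mathrm{Var}(\bar Q)$ tends to 1 if $\omega<2I$, and to infinity if $\omega>2I$.

Thus, a growing but subexponential number of replications recovers the asymptotic variance even when the exact variance is enormous.

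## 6. Conclusions

We determined the large-sample behavior of the exact randomization moments of the covariate-adjusted LATE estimator, apart from the single critical order. The bias always follows its second-order expansion. The variance follows the usual formula on one side of an entropy threshold and grows exponentially on the other, and ordinary RCT designs fall on both sides. Statements about exact mean squared error therefore require either checking (3) or stabilizing the first stage. Extensions to blocked and clustered RCTs remain open.

## Appendix: Theorem Proofs

Constants $c,C>0$ may change from line to line but do not depend on $n$ or the assignment. Define

$$k_t=\sum_i(t_i-p)d_i,\qquad u_t=\sum_i(t_i-p)x_i,\qquad v_t=\sum_i(d_i-\bar d)x_i,$$

and let $\alpha_t=S^{-1}u_t'$ and $\gamma_t=S^{-1}v_t'$. Then

$$F_t=k_t-u_t\gamma_t,\qquad (Mt)_i=t_i-p-\tilde x_i\alpha_t. \tag{A.1}$$

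By (C3) and the Cauchy–Schwarz inequality, w.h.p.

$$\max_i|x_i|\le n^{1/4},\quad \mathrm{spec}(S/n)\subset[\tfrac12,2],\quad |\tau|\le C,\quad \max_t|N_t|\le Cn. \tag{A.2}$$

We also use $|\mathcal T|=e^{nH(p)+O(\log n)}$.

### A. Proof of Theorem 1

We first prove two preliminary lemmas. We then bound the number of small denominators from above and below, and finally control the numerators.

#### A.1. Preliminary lemmas

**Lemma 1.** For every $\eta>0$ there is a $c>0$ such that, w.h.p., every $t\in\mathcal T$ has $|(Mt)_i|\ge c$ for all but $\eta n$ individuals. In particular, $\min_t t'Mt/n$ is bounded away from zero w.h.p.

*Proof.* Let $a=\min(p,1-p)/2$, and take $c<a$. Choose $K$ so that w.h.p. at most $\eta n/2$ individuals have $|\tilde x_i|>K$. If $|(Mt)_i|<c$, then $|\tilde x_i\alpha_t|\ge a$. When $|\alpha_t|<a/K$, only those individuals can qualify.

Otherwise, the qualifying covariates lie in two slabs of width at most $2cK/a$. By (C4) and tightness, slab probabilities tend uniformly to zero with the width. Slabs form a Vapnik–Chervonenkis class, so their empirical frequencies converge uniformly. Taking $c$ small proves the claim. ∎

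**Lemma 2.** If $s>0$ and $\epsilon>0$, there is a rule $\phi$, bounded away from 0 and 1, such that

$$\Pi(\phi)=0,\qquad EH(\phi)>s-\epsilon,\qquad v_1\ne0,\qquad u_1+v_1\ne0.$$

*Proof.* In terms of stratum indicators,

$$\kappa=E[(\phi-p)1_{11}]+(1-p)E[\phi1_{10}],\quad u=E[\phi x],\quad v=E[x1_{11}]+E[\phi x1_{10}].$$

Call a positive-probability subset of one stratum *free* if $\phi$ is bounded away from 0 and 1 on it. On a free set, a uniformly small perturbation $\psi$ can be chosen with any prescribed small values of $E\psi$ and $E[\psi x]$. It suffices to take $\psi$ affine in $x$ on a bounded part of the set, whose moment matrix is nonsingular by (C4).

We claim that a rule with positive entropy and $\Pi=0$ cannot be an $L^2$-local minimizer of $\Pi$ among rules. Suppose that it is. Positive entropy provides a free set, on which we perturb with $E\psi=0$ and $E[\psi x]=w$.

If the set consists of compliers, $\Pi$ changes by $-w\cdot(u+v)-|w|^2$. This is negative for $w$ or $-w$, a contradiction. Otherwise, by the symmetry $(T,d,p)\mapsto(1-T,1-d,1-p)$, we may assume that the set consists of never-takers. The change is then $-w\cdot v$, which forces $v=0$ and hence $\kappa=0$. These perturbations therefore move $u$ while keeping $\Pi=0$, and small ones preserve local minimality.

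Now perturb by $\psi$ on compliers, restoring $E\phi=p$ on the free set. The first-order change in $\Pi$ is $E[\psi(1-p-u\cdot x)]$. Hence $\phi=1\{u\cdot x>1-p\}$ almost everywhere on compliers. The same identity must hold for all nearby $u$, so the set $\{u\cdot x=1-p\}$ misses $\mathcal X$. Since $\mathcal X$ is convex and contains the mean 0, we obtain $\phi=0$ on compliers. Then $\kappa=0$ gives $E[\phi\mid G=11]=p$. Lowering $\phi$ slightly on always-takers and compensating on the free set makes $\kappa<0$ with $v=0$. This contradiction proves the claim.

By the claim and the continuity of entropy, some rule $\phi_0$ has $\Pi<0$ and entropy above $s-\epsilon$. For some $\lambda\in(0,1)$, the rule $p+\lambda(\phi_0-p)$ has $\Pi=0$. It is bounded away from 0 and 1, and by concavity its entropy is no smaller.

All three strata are free for this rule. We can therefore vary $(v,u,\kappa)$ over a full neighborhood, using compliers for $v$, never-takers for $u$, and transfers between always-takers and never-takers for $\kappa$. Choose nearby values with $v_1\ne0$, $u_1+v_1\ne0$, and $\kappa=u\cdot v$. ∎

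#### A.2. Upper bound on the number of small denominators

**Lemma 3.** For every $\epsilon>0$, w.h.p.

$$\#\{t\in\mathcal T:|F_t|\le\delta\}\le\delta e^{n(s+\epsilon)}\quad\text{for all }0<\delta\le\tfrac12.$$

*Proof.* We may assume that $\epsilon<\log2$.

*Step 1: Change of measure.* Let $g=(1_{11},1_{10},1_{00})\otimes(1,x)$ and $m_t=n^{-1}\sum_it_ig_i$. The quantity $\Pi(\phi)$ is a polynomial in $m=E[\phi g]$, which we write as $\Pi(m)$. By the law of large numbers, $\max_t|F_t/n-\Pi(m_t)|\xrightarrow{p}0$. Also, w.h.p. all $m_t$ lie in a fixed compact set $\mathcal K$ of vectors whose three intercept coordinates sum to $p$.

Let $h(m)$ be the supremum of $EH(\phi)$ over $[0,1]$-valued functions with $E[\phi g]=m$, and let $h(m)=-\infty$ if there are none. This function is concave, and it is upper semicontinuous by weak compactness in $L^2$. Pointwise maximization gives

$$\sup_m\{h(m)+\lambda\cdot m\}=\Lambda(\lambda):=E\log(1+e^{\lambda\cdot g}).$$

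By convex duality, $h(m)=\inf_\lambda\{\Lambda(\lambda)-\lambda\cdot m\}$.

We have $h\le s$ on the compact set $\mathcal K\cap\{\Pi=0\}$. This set is therefore covered by finitely many open sets $\{m:\Lambda(\lambda)-\lambda\cdot m<s+\epsilon/4\}$. The same sets cover $\mathcal K\cap\{|\Pi|\le c\}$ for some $c>0$.

For each selected $\lambda$, let $Q_\lambda$ assign individuals independently with probabilities $e^{\lambda\cdot g_i}/(1+e^{\lambda\cdot g_i})$. Then $n^{-1}\log Q_\lambda(t)=\lambda\cdot m_t-\Lambda(\lambda)+o_P(1)$ uniformly in $t$. Thus, w.h.p.,

$$\sum_\lambda Q_\lambda(t)\ge e^{-n(s+\epsilon/2)}\quad\text{whenever }t\in\mathcal T\text{ and }|F_t|\le1. \tag{A.3}$$

Let $\mathcal E$ be the event that (A.2) and (A.3) hold, each stratum has at least $V+3$ members, and $\min_tt'Mt>1$. Its probability tends to one.

*Step 2: Anticoncentration.* Draw the population, and then draw $T$ from $Q_\lambda$. Given all $(G_i,T_i)$, the covariates are independent with uniformly bounded densities. We claim that, for $T=t\in\mathcal T$ and under this conditional law,

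$$P(|F_t|\le\delta,\ \mathcal E)\le n^C\delta\log(e/\delta). \tag{A.4}$$

If $t=d$, then $F_t=t'Mt>1$ on $\mathcal E$. The case $t=1-d$ is impossible when a complier is present. In every other case, there are $V+3$ individuals who share a value $d_*$ of $d$ and include members of both arms. Condition on all other covariates, and form the following sums over these individuals:

$$X_1=\sum t_ix_i,\qquad X_0=\sum x_i,\qquad W=\sum x_i'x_i.$$

The triple $(X_1,X_0,W)$ has a bounded density. Indeed, after an orthogonal transformation of the $V+3$ rows, two rows are an invertible linear function of $(X_1,X_0)$. The other rows form a $(V+1)\times V$ matrix $Z$, and $W$ is $Z'Z$ plus a function of $(X_1,X_0)$. For an $r\times V$ matrix, the map $Z\mapsto Z'Z=A$ sends Lebesgue measure to a constant times $(\det A)^{(r-V-1)/2}dA$ on positive definite matrices (Muirhead, 1982, Chapter 2). Here the exponent is zero.

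Both $S$ and $v_t=\text{constant}+(d_*-\bar d)X_0$ are functions of $(X_0,W)$. Hence $F_t=f(X_0,W)-X_1\gamma_t$, where $\gamma_t$ does not depend on $X_1$. On $\mathcal E$, for large $n$, all entries of the triple lie in $[-n,n]$. Also, $|\gamma_t|\ge|v_{t1}|/(2n)$ and $|d_*-\bar d|\ge1/n$. Integrating over $X_1$ gives at most $n^C\min(1,\delta/|v_{t1}|)$. Integrating over $X_0$ and $W$ then gives (A.4).

*Step 3: Counting.* By (A.3) and (A.4),

$$E\big[1_{\mathcal E}\,\#\{t:|F_t|\le\delta\}\big]\le n^Ce^{n(s+\epsilon/2)}\delta\log(e/\delta).$$

Apply Markov's inequality at $\delta=2^{-j}$ for $1\le j\le2n$. W.h.p., each of these counts is at most $\frac12\delta e^{n(s+\epsilon)}$. The last bound is below one, so that count is zero. Monotonicity in $\delta$ completes the proof. ∎

#### A.3. Lower bound on the number of small denominators

**Lemma 4.** Let $0<\theta<s$ and $0<\epsilon<s-\theta$. W.h.p., at least $n^{-3}e^{n(s-\theta-\epsilon)}$ assignments in $\mathcal T$ satisfy $|F_t|\le e^{-n\theta}$.

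*Proof.* Take the rule $\phi$ from Lemma 2, with its values $\kappa,u,v$, and set $\delta=e^{-n\theta}/n$. Draw auxiliary assignments $T_i$ independently with probabilities $\phi(G_i,x_i)$. We will reserve $o(n)$ individuals whose reassignment shifts $F_t$ exactly linearly. We then show that the useful shifts have volume at least $n^{-C}$, and that one of them can be realized.

*Step 1: Switches.* Reserve $\lfloor n^{.9}\rfloor$ disjoint groups of $V+3$ individuals, and call everyone else a main individual. Within a group, consider the event that all members are never-takers and only the first has $T_i=1$. Define

$$\xi=x_2-x_1,\qquad \Sigma=\Big(x_1,\ \sum_jx_j,\ \sum_jx_j'x_j\Big).$$

The map from the group's covariates to $(\xi,\Sigma)$ has a surjective derivative wherever $x_3,\dots,x_{V+3}$ are affinely independent. This holds because an orthogonal transformation turns those rows into a multiple of their mean and an invertible square matrix $Z$, at which $Z\mapsto Z'Z$ is a submersion.

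Choose such a point in $\mathcal X^{V+3}$ with $x_1=x_2$. By (C4) and the submersion theorem, the law of $(\xi,\Sigma)$ on our event dominates a positive multiple of the uniform law on $[-\ell,\ell]^V\times\mathcal B$, for some $\ell>0$ and some box $\mathcal B$. By rejection sampling, we can therefore mark groups as *switches*, independently and with a fixed positive probability, so that $(\xi,\Sigma)$ has exactly this uniform law for a switch.

Let $\mathcal F$ contain the marks, $\Sigma$ for each switch, all $(G_i,x_i,T_i)$ for unmarked groups, and all $(G_i,x_i)$ for main individuals. Given $\mathcal F$, the vectors $\xi$ are independent and uniform on $[-\ell,\ell]^V$.

Let $Q$ be the conditional product law of the main assignments, each completed by the reserved $T_i$. For each completed assignment $t$, the quantities $k_t,u_t,v_t,S$ are $\mathcal F$-measurable. To *flip* a switch is to exchange the arms of its first two members. Flipping a set of switches whose vectors $\xi$ sum to $z$ adds $z$ to $u_t$. It leaves $k_t$, $v_t$, $S$, and the number treated unchanged. Thus,

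$$F_t\ \text{ becomes }\ F_t-z\gamma_t. \tag{A.5}$$

*Step 2: Good assignments.* Call $t$ *good* if:

1. $t\in\mathcal T$, and $|x_i|\le n^{1/4}$ for all main individuals;
2. $k_t/n$, $u_t/n$, $v_t/n$, $\bar d$, $\bar x$, and $S/n$ are within $n^{-.4}$ of $\kappa$, $u$, $v$, $Ed$, 0, and the identity, respectively;
3. $Q(t)\le e^{-n(s-\epsilon)}$.

Under $Q$, the number treated has mean $np+O_P(\sqrt n)$ and variance of order $n$. For a sum of independent Bernoulli variables with standard deviation $\sigma\to\infty$, point probabilities differ uniformly from the matching normal density by $o(1/\sigma)$ (see Pitman, 1997). Hence $Q(\mathcal T)\ge n^{-.6}$ w.h.p.

The quantities in property 2 are smooth functions of averages whose conditional means are within $O_P(n^{-1/2})$ of their limits. Also, $-n^{-1}\log Q(T)$ is an average of bounded independent terms, with conditional mean $EH(\phi)+o_P(1)$. By Hoeffding's inequality, properties 2 and 3 fail with $Q$-probability at most $Ce^{-cn^{.2}}$, w.h.p. Therefore,

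$$Q(\text{good})\ge1/n\quad\text{w.h.p.} \tag{A.6}$$

For good $t$, we have $|F_t|\le Cn^{.6}$ and $c\le|\gamma_{t1}|\le C$. Write $z=(z_1,w)$ with $w\in[-\ell,\ell]^{V-1}$, omitting $w$ if $V=1$. The expression in (A.5) vanishes when $z_1$ equals

$$\rho_t(w)=\{F_t-(0,w)\gamma_t\}/\gamma_{t1}=O(n^{.6}).$$

*Step 3: The roots rarely collide.* Let $T,T^*$ be conditionally independent draws from $Q$. We show that, unconditionally and uniformly in $w$,

$$P\big(T\ne T^*,\ \text{both good},\ |\rho_T(w)-\rho_{T^*}(w)|\le2\delta\big)\le n^C\delta. \tag{A.7}$$

Condition on the reserved groups, the strata, $T=t$, and $T^*=t^*$. Choose $i$ with $t_i\ne t_i^*$, and condition on all covariates except $x_i$. The conditional density of $x_i$ is bounded. Let $\partial$ denote differentiation with respect to its first coordinate. From (A.1),

$$\partial F_t=-(t_i-p-\tilde x_i\alpha_t)\gamma_{t1}-(d_i-\bar d-\tilde x_i\gamma_t)\alpha_{t1}.$$

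Where $t$ is good, $\partial\gamma_t=S^{-1}(\partial v_t'-(\partial S)\gamma_t)=O(n^{-3/4})$. Hence $\partial\rho_t=\partial F_t/\gamma_{t1}+O(n^{-.15})$. Where both assignments are good, properties 1 and 2 give

$$\partial(\rho_t-\rho_{t^*})=-(t_i-t_i^*)\Big(1+1\{G_i=10\}\frac{u_1}{v_1}\Big)+O(n^{-.15}).$$

By Lemma 2, this derivative is bounded away from zero.

The difference $\rho_t-\rho_{t^*}$ is a rational function of $x_{i1}$, with degree bounded in terms of $V$. A nonconstant rational function $f$ of degree $r$ takes each value at most $r$ times. By change of variables, the set $\{|f|\le2\delta,\ |f'|\ge c\}$ therefore has length at most $4r\delta/c$. Integrating the other coordinates of $x_i$ over $[-n^{1/4},n^{1/4}]$ proves (A.7).

*Step 4: Many shifts are useful.* On $\mathbb R\times[-\ell,\ell]^{V-1}$, define

$$J(z)=Q\{t\text{ good}:|z_1-\rho_t(w)|\le\delta\}.$$

Its support has volume at most $Cn^{.6}$, and $\int J\ge c\delta/n$ w.h.p. by (A.6). Using property 3 for equal pairs and (A.7) for unequal pairs gives

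$$E\int J^2\le C\delta\big(e^{-n(s-\epsilon)}+n^C\delta\big)\le n^{C'}\delta^2.$$

Let $\Gamma=\{J\ge\delta/n^2\}$. W.h.p., $\int_\Gamma J\ge c\delta/(2n)$ and $\int J^2\le n^{C'+1}\delta^2$. By the Cauchy–Schwarz inequality, the volume of $\Gamma$ is at least a fixed negative power of $n$.

Covering the support by $O(n^{.6})$ cubes, we obtain an $\mathcal F$-measurable point $z_0$ with $|z_0|\le Cn^{.6}$ and a fixed integer $K\ge3$ such that w.h.p.

$$\Gamma_0=\Gamma\cap(z_0+[-\ell,\ell]^V)\quad\text{has volume}\quad a\ge n^{-K/2}.$$

*Step 5: A useful shift is realized.* Condition on $\mathcal F$. W.h.p., there are at least $cn^{.9}$ switches, which we divide into two halves. In the first half, w.h.p. each sign pattern occurs for at least $n^{.8}$ vectors $\xi$ whose coordinates all exceed $\ell/2$ in absolute value.

Repeatedly add an unused vector of this kind whose signs match those of the remaining gap to $z_0$. Each coordinate of the gap shrinks by at least $\ell/2$ per step until it enters $[-\ell,\ell]$, where it stays. After $O(n^{.6})$ steps, it remains to hit a translate $\Gamma_1\subset[-2\ell,2\ell]^V$ of $\Gamma_0$.

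From the second half, form $\lfloor n^{.3}\rfloor$ disjoint batches, each with $K$ bins of $b=\lceil\sqrt n\rceil$ switches. In one batch, let $X$ count the choices of one vector per bin whose sum lies in $\Gamma_1$. The density of such a sum is bounded above and below on $[-2\ell,2\ell]^V$, so $EX\ge cb^Ka$.

Two distinct choices each contain a vector absent from the other. Conditioning on the remaining vectors shows that both succeed with probability at most $Ca^2$. Thus, $EX^2\le C\{b^Ka+(b^Ka)^2\}$. Since $b^Ka\ge1$, we get $P(X>0)\ge(EX)^2/EX^2\ge c$. The batches are independent, so w.h.p. one succeeds.

We have found switches whose vectors sum to some $z\in\Gamma$. By property 3, at least $n^{-2}\delta e^{n(s-\epsilon)}$ good assignments have $|z_1-\rho_t(w)|\le\delta$. Flipping these switches in each of them gives distinct members of $\mathcal T$ with $|F|\le C\delta\le e^{-n\theta}$. ∎

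#### A.4. Completion of the proof

Lemma 3 shows that w.h.p. no $F_t$ is zero. Together with (A.2), it gives the upper bounds for both limits in Theorem 1. This also settles the case $s=0$.

For the lower bounds, we use the Kolmogorov–Rogozin inequality (Rogozin, 1961). It states that if $m$ terms in a sum of independent variables each put mass at most $1-\eta$ on every closed interval of a given length, then the sum puts mass at most $C/\sqrt{m\eta}$ on every such interval.

By (C5), there is an $\eta>0$ such that w.h.p. at least $2\eta n$ noncompliers have outcome laws, given $(G_i,x_i)$, with mass at most $1-\eta$ on every closed interval of length $\eta$. By Lemma 1, for every $t$, at least $\eta n$ of them have $|(Mt)_i|\ge c$. Hence, uniformly in $t$,

$$P\big(|N_t|\le c\eta/2\ \big|\ (G_i,x_i)_{i\le n}\big)\le Cn^{-1/2}.$$

Apply Lemma 4 with $\theta'\in(\theta,s)$. The set $\{t:|F_t|\le e^{-n\theta'}\}$ depends only on the strata and covariates. By Markov's inequality, w.h.p. at least half of its members have $|N_t|>c\eta/2$, and hence $|\hat\tau-\tau|>e^{n\theta}$. Letting $\theta'\downarrow\theta$ and $\epsilon\downarrow0$ gives the tail limit. Letting $\theta\uparrow s$ gives the limit for the maximum. ∎

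### B. Proofs of Theorem 2 and Corollaries 1 and 3

#### B.1. Proof of Theorem 2

Write $L(a)=n^{-1}\sum_i(T_i-p)a_i$ and $\mu=p(1-p)\pi_{ITT}$. Note that $t'M(y-\tau d)=\pi_{ITT}\,t'Mr$, where $r_i=R_i(t_i)$. Also, $\sum_i\Delta_i=0$, and $pR(1)+(1-p)R(0)$ is orthogonal to the intercept and covariates. Using $(T_i-p)^2=p(1-p)+(1-2p)(T_i-p)$, we obtain

$$\hat\tau-\tau=\frac{\pi_{ITT}A_1}{\mu+A_2},\qquad \frac{F_T}{n}=\mu+A_2, \tag{B.1}$$

where, with $z_i$ as in Section 3.4,

$$A_1=L(R^\dagger)-L(z)\cdot L(z\Delta),\qquad A_2=L(D^\dagger)-L(z)\cdot L(z1_{10}).$$

The $T_i$ are negatively associated (Joag-Dev and Proschan, 1983). Apply Hoeffding's lemma separately to the positive and negative coefficients, and combine the two bounds by Cauchy–Schwarz. This gives $E_Re^{\lambda nL(a)}\le e^{\lambda^2\sum a_i^2/4}$, so

$$P_R(|L(a)|>\zeta)\le2\exp\Big(-n^2\zeta^2\Big/\sum_ia_i^2\Big).$$

By (C3), w.h.p. every array appearing in $A_1$ and $A_2$ has sum of squares at most $Cn$. Each linear term thus has $L^r(P_R)$ norm $O(n^{-1/2})$ for every fixed $r$, and $P_R(|A_2|>\mu/2)\le Ce^{-cn}$.

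We split the assignments into three sets.

- If $|A_2|\le\mu/2$, then $|\hat\tau-\tau|\le C|A_1|$.
- If $|A_2|>\mu/2$ and $|F_t|>1/2$, then $|\hat\tau-\tau|\le Cn$. This set has probability at most $Ce^{-cn}$.
- On the remaining set, $|\hat\tau-\tau|\le Cn/|F_t|$. By Lemma 3, the $j$th smallest $|F_t|$ is at least $je^{-n(s+\epsilon)}$.

Since $\sum_{j\le2^n}j^{-q}\le Cn$, we find that w.h.p.

$$E_R|\sqrt n(\hat\tau-\tau)|^q\le C+n^Ce^{n\{q(s+\epsilon)-H(p)\}}. \tag{B.2}$$

If $q<q^*$, apply (B.2) at an order between $q$ and $q^*$, with $\epsilon$ small. This gives uniform integrability. The standardized estimator converges in distribution to $N(0,1)$ for almost every population sequence (Schochet, 2024, Theorem 1). This also follows from (B.1) and the finite-population CLT for $L(R^\dagger)$, since $\max_i(R_i^\dagger)^2/\sum_i(R_i^\dagger)^2\to0$. Part (a) follows.

If $q>q^*$, (B.2) gives the upper bound in part (b). By Theorem 1, w.h.p. some assignment has $|\hat\tau-\tau|\ge e^{n(s-\epsilon)}$. Its probability is $1/|\mathcal T|$, which gives the lower bound. ∎

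For Remark 5, Lemma 1 gives $|\hat\tau_{ITT}|=|N_t|/t'Mt\le C$. The modified estimator is therefore bounded by $Cn$. For large $n$, it equals $\hat\tau$ on the first set above. Hence (B.2) holds for it without the exponential term.

#### B.2. Proof of Corollary 1

From (B.1),

$$\hat\tau-\tau=\frac{\pi_{ITT}A_1}{\mu}-\frac{\pi_{ITT}A_1A_2}{\mu^2}+\frac{A_2^2}{\mu^2}(\hat\tau-\tau).$$

Choose $q\in(1,q^*)$. By Hölder's inequality and (B.2), the last term has expected absolute value $O_P(n^{-3/2})$. Replacing $A_1A_2$ by $L(R^\dagger)L(D^\dagger)$ causes an error of the same order. For centered $a$,

$$E_R[L(a)L(b)]=\frac{p(1-p)}{n(n-1)}\sum_ia_ib_i.$$

Substitution gives (4). The squared bias is thus $O_P(n^{-2})$, and the variance statements follow from Theorem 2 with $q=2$. ∎

#### B.3. Proof of Corollary 3

Suppose that $\omega<2I$. Choose $\theta\in(0,I)$ with $\omega<I+\theta$, and $q>2$ with $(q-1)\theta<I$. By Lemma 3 and a union bound, with probability tending to one no replication has $|F|\le e^{-n\theta}$. Summing the bound in Lemma 3 over dyadic ranges gives, w.h.p.,

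$$E_R\big[|F|^{-q};\ e^{-n\theta}<|F|\le\tfrac12\big]\le n^Ce^{n\{(q-1)\theta-I+\epsilon\}}.$$

This is exponentially small for small $\epsilon$. As in B.1, the standardized error multiplied by $1\{|F|>e^{-n\theta}\}$ has a bounded $q$th moment, and its second moment tends to one. The weak law for uniformly integrable triangular arrays proves the first claim.

Suppose that $\omega>2I$. Since $s>I$, we can choose $I<\theta<\min(s,\omega-I)$. By Theorem 1, the number of replications with error above $e^{n\theta}$ is binomial with a mean that tends to infinity. Their fraction is therefore $e^{-n(I+\theta)+o_P(n)}$. It follows that $\hat V_B\ge e^{n(\theta-I)+o_P(n)}\to\infty$. ∎

### C. Proofs of Theorem 3 and Corollary 2

#### C.1. Proof of Theorem 3

For (a), take any rule with $\Pi\le0$. Let $\sigma=T+d-1$ and $\nu=E|\sigma|=P(T=d)\ge.6$. Then

$$\frac{2\nu-1}{4}=\kappa\le u\cdot v\le\frac{|u+v|^2}{4}.$$

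Let $Z=x\cdot(u+v)/|u+v|$, which is standard normal and independent of $G$. Concavity of the square root on $[.6,1]$ gives

$$E[Z\sigma]=|u+v|\ge\sqrt{2\nu-1}\ge1.38\nu-.381.$$

Add the nonnegative quantity $4\{E[Z\sigma]-1.38\nu+.381\}$ to the entropy, and maximize pointwise over $\phi$. The possible values of $\sigma$ are $\{-1,1\}$ for compliers, and $\{0,1\}$ or $\{-1,0\}$ for noncompliers. Hence

$$EH(\phi)\le1.524+p_{10}\{E\log(2\cosh4Z)-5.52\}+(1-p_{10})E\log(1+e^{4(Z-1.38)}).$$

Now use $\log(1+e^y)=y^++\log(1+e^{-|y|})$. The last term integrates to $\pi^2/6<1.645$, and the normal density is below $.399$. Since $E|Z|<.7979$ and $E(Z-1.38)^+<.0384$, the two expectations are below $3.274$ and $.318$. Therefore,

$$s\le\max\{0,\ 1.524-2.246p_{10}+.318(1-p_{10})\}<.304<\tfrac12\log2.$$

For (b), let $a=1/\{2(1-p_{10})\}$. Take $\phi=1-a,\ 1/2,\ a$ on strata 11, 10, and 00. Then $\kappa=0$ and $u=0$, so $\Pi=0$. The entropy is $p_{10}\log2+(1-p_{10})H(a)$. This is concave in $p_{10}$, with value $\log2$ at 0 and $\frac12\log2$ at $1/2$. It therefore exceeds $\frac12\log2$ for $p_{10}<1/2$.

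For (c), take $\phi=0,\ 1\{x_1>0\},\ 1$ on the three strata. Then $\Pi=.05-.36/(2\pi)<0$. Mixing slightly with the constant rule shows that $s>0$, and (a) gives $q^*>2$. ∎

#### C.2. Proof of Corollary 2

Write the standardized covariate as $x=\sqrt{.036}\,Z_1+\sqrt{.964}\,Z_2$, where $Z_1$ determines the stratum and $Z_2$ is an independent standard normal variable. Let $U=\Phi(Z_2)$, so that $U$ is uniform and $E[UZ_2]=1/(2\sqrt\pi)$. A rule may depend on $U$, because conditioning it on $(G,x)$ preserves $E\phi,\kappa,u,v$ and cannot lower its entropy.

The values of $E[x1_G]$ in the three strata are $(-.0531,-.0226,.0757)$ in the first design and $(-.0531,-.0129,.0660)$ in the second. Also,

$$EH(aU)=\tfrac12\Big\{1-a\log a+\frac{(1-a)^2}{a}\log(1-a)\Big\}.$$

Both rules below have mean exactly $1/2$. The last three columns are rounded to four decimals.

| $(p_{11},p_{10},p_{00})$ | Rule on strata 11, 10, 00 | $\kappa$ | $u$ | $v$ | $EH(\phi)$ |
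|---|---|---|---|---|---|
| $(.2,.3,.5)$ | $.15,\ .4,\ .7$ | $-.01$ | $.0360$ | $-.0621$ | $.5919$ |
| $(.2,.5,.3)$ | $.035,\ .814U,\ .965$ | $.00875$ | $.1693$ | $.0544$ | $.3499$ |

In both rows, $\kappa<uv$ and the entropy exceeds $\frac12\log2$. In the first design, $2s-\log2>.49$. Corollary 1 completes the proof. ∎
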